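\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
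\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The order of the control sets of linear systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear control systems with bounded inputs on a connected Lie group $G$, under the Lie algebra rank condition, and order their control sets with nonempty interior by reachability. The possible orders depend on an integer $d(G)$. For simply connected $G$ it is the total dimension of the Shilov boundaries of the tube type factors of the semisimple quotient. The control sets are pairwise incomparable for all systems if and only if $d(G)=0$. Every countable partial order occurs as an interval if and only if $d(G)\geq4$, as happens on the universal cover of $\mathrm{SU}(2,2)$. The realizing systems have $\dim G$ inputs and a compact convex control range. If $d(G)\leq3$, some finite order never occurs.
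\end{abstract}

\section{Introduction}

The drift of a linear control system on a Lie group generates a flow of automorphisms, and its control vector fields are right-invariant. When the inputs are bounded, the global behaviour of such a system is described by its control sets with nonempty interior. On a solvable group there is exactly one, provided the reachable set from the identity is open \cite{ADZ}. Da Silva \cite{DS26} has recently obtained uniqueness on decomposable groups with finite semisimple center, without assuming openness at the identity. On the other hand, Ayala, Da Silva, Jouan and Zsigmond \cite{ADJZ} discovered that a semisimple group can carry several of these sets. Assuming finite center and an open reachable set, they placed each of them inside a right translate of the one that contains the identity.

Once there are several control sets, one may ask whether the system can be steered from one to another, and {\it which partial orders arise in this way}. For invariant systems on flag manifolds the order is derived from the Bruhat order \cite{SM98}, see also \cite{PS}. For linear systems the question does not seem to have been raised. We treat it on an arbitrary connected Lie group $G$, assuming only bounded inputs and the Lie algebra rank condition. The answer depends on an integer $d(G)$, given in Definition \ref{defd}. For a simple group of Hermitian tube type with infinite center it is the dimension of the Shilov boundary, and for all other simple groups it is zero. We prove the following.
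\begin{itemize}
\item If $d(G)=0$, there are finitely many control sets with nonempty interior and no trajectory joins two of them (Theorem \ref{rigid}).
\item If $d(G)\geq1$, every countable linear order is an interval in the order of some system. If $d(G)\geq4$, so is {\it every countable partial order} (Theorem \ref{universal}).
\item If $d(G)\leq3$, there is a finite partial order that embeds in the order of no system on $G$ (Theorem \ref{obstruction}).
\end{itemize}
Thus all countable orders occur on the universal covers of $\mathrm{SU}(2,2)$, $\mathrm{Sp}(6,\R)$ and $\mathrm{Sl}(2,\R)^4$, but not on those of $\mathrm{Sp}(4,\R)$ and $\mathrm{Sl}(2,\R)^3$. The systems that we construct have $\dim G$ inputs and a nilpotent drift, and the order is encoded in the shape of a compact convex control range. The obstruction in low dimension comes from the theorem of Conway, Gordon and Sachs that the complete graph on six vertices cannot be placed in $\R^3$ without a link.

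The invariance properties of reachable sets in Section 2.3 follow Da Silva \cite{DS16,DS26} and Ayala and Da Silva \cite{AD}. For finite center and open reachable set, the idea of Theorem \ref{rigid} is already present in the Fundamental Lemma of \cite{ADJZ}. It is classical that universal covers of Hermitian groups carry invariant orders, which obstruct the controllability of invariant systems, and that in tube type these orders are related to a causal structure on the Shilov boundary \cite{Neeb,Kan,BH}. Our main contributions are Theorems \ref{universal} and \ref{obstruction}.

In Section 2 we define the order and the number $d(G)$, and reduce the problem to semisimple groups. Section 3 proves the three theorems. Section 4 works out a system with one input on the universal cover of $\mathrm{Sl}(2,\R)$.

\bigskip

{\bf Notations:} We write $e$ for the identity, $C_g$ for conjugation by $g$, $Z(G)$ for the center of $G$, and $B_0$ for the identity component of a group $B$. A map $f$ of posets is an {\it embedding} if $p\leq q\iff f(p)\leq f(q)$. An {\it interval} is a subposet of the form $\{q;\;p<q<p'\}$.

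\section{Preliminaries}

\subsection{Linear control systems and their control sets}

Let $G$ be a connected Lie group with Lie algebra $\fg$. We consider
$$\dot g=\XC(g)+\sum_{j=1}^m u_j(t)Y^j(g),\qquad u(t)\in\Omega.\eqno(\Sigma_G)$$
Here the flow $\varphi_t$ of $\XC$ consists of automorphisms, with $(d\varphi_t)_e=\rme^{t\DC}$, and the $Y^j$ are right-invariant. The controls are measurable, and $\Omega\subset\R^m$ is bounded with $0\in\inner\Omega$. {\it All systems in this paper are assumed to satisfy the Lie algebra rank condition.} The solutions obey
\begin{equation}\label{sol}
\phi(t,gh,u)=\phi(t,g,u)\varphi_t(h).
\end{equation}
Let $\AC_t(g)$ be the set reachable from $g$ at time $t$, let $\AC(g)=\bigcup_{t\geq0}\AC_t(g)$, and let $\AC^*(g)$ be the same set for the time-reversed system, which is again linear. The sets $\AC_t(e)$ increase with $t$. Hence, by the rank condition, $\AC_t(g)=\AC_t(e)\varphi_t(g)$ has nonempty interior for every $t>0$.

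A {\it control set} is a maximal controlled invariant set $\CC$ such that $\CC\subset\cl\AC(x)$ for all $x\in\CC$. If $g\in\inner\CC$, then $\CC=\cl\AC(g)\cap\AC^*(g)$ (\cite{CK}, Lemma 3.2.13). We denote by $\fC(\Sigma_G)$ the family of control sets with nonempty interior. They are pairwise disjoint, so this family is countable. We write $\CC\preceq\CC'$ if some trajectory starting in $\CC$ reaches $\CC'$.

We call $g$ an {\it inner point} if $g\in\inner\AC_\tau(g)$ for some $\tau>0$.

\begin{lemma}\label{innerpts}
A point $g$ is inner if and only if it lies in the interior of a control set $\CC(g)$. In this case it is also inner for the time-reversed system, and $\AC(g)$ and $\AC^*(g)$ are open. For inner points $g,g'$,
$$\CC(g)\preceq\CC(g')\iff g'\in\AC(g)\iff\AC(g')\subset\AC(g).$$
In particular, $\preceq$ is a partial order on $\fC(\Sigma_G)$.
\end{lemma}

\begin{proof}
If $g\in\inner\CC$, then $\AC_t(g)\subset\inner\CC$ for small $t>0$. Steering an interior point of $\AC_t(g)$ back to $g$ shows that $g$ is inner.

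Conversely, $y\in\AC_\tau(x)$ means that $y\varphi_\tau(x)^{-1}\in\AC_\tau(e)$. If $g\in\inner\AC_\tau(g)$, this holds for all $x,y$ in a neighborhood of $g$. That neighborhood lies in a control set, and the second assertion follows as well. Finally, if $x\in\CC(g)$ can be steered into $\CC(g')$, then $x\in\cl\AC(g)\cap\AC^*(g')$. The open set $\AC^*(g')$ therefore meets $\AC(g)$. The remaining implications are clear.
\end{proof}

If $\varphi_t=C_{\rme^{tX}}$ with $X\in\fg$, we say that the drift is $X$. In this case let $\SC_t$ be the set reachable from $e$ at time $t$ for the right-invariant system $X+\sum u_jY^j$. Then $\SC=\bigcup_{t\geq0}\SC_t$ is a path connected semigroup containing $e$, and (see \cite{Jouan})
\begin{equation}\label{inv}
\AC_t(g)=\SC_t\,g\,\rme^{-tX}.
\end{equation}
Put $\SC^g=g^{-1}\SC g$. If $g$ is inner, (\ref{inv}) gives $\rme^{\tau X}\in\inner\SC^g$ for some $\tau>0$.

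\subsection{Semisimple theory}

Let $G$ be connected and semisimple, with center of any size. We refer to \cite{Hel,Knapp} for the structure theory. Fix a Cartan involution $\zeta$ with eigenspaces $\fk$ and $\fs$. Let $\beta$ be the Killing form, and let $\langle Y,Y'\rangle=-\beta(Y,\zeta Y')$, with norm $|\cdot|$. Let $G=KAN^+$ be an Iwasawa decomposition, $\fa^+$ the positive chamber and $\fn^-=\zeta\fn^+$. Let $M$ be the centralizer of $\fa$ in $K$, with Lie algebra $\fm$, and let $P=MAN^+$. We have $Z(G)\subset M$, the group $K/Z(G)$ is compact, and $K=K'\times\R^r$ with $K'$ compact and connected.

We use the following facts about a {\it simple} Lie algebra $\fg$, see \cite{KW,FK,Kan}. The algebra $\fk$ has a nonzero central element orthogonal to $\fm$ if and only if $\fg$ is Hermitian of tube type. In that case:
\begin{itemize}
\item[(T1)] There is $H_0\in\cl\fa^+$ such that $\ad H_0$ has eigenvalues $-1,0,1$, with eigenspaces $\fv^-,\fl,\fv^+$. The center of $\fk$ is spanned by $W_0=X_0+\zeta X_0$, where $X_0\in\fv^+$ and $[X_0,\zeta X_0]$ is a nonzero multiple of $H_0$. We scale $W_0$ so that $\rme^{\ad W_0}=1$.
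\item[(T2)] The flag manifold of $\fl\oplus\fv^+$ is the {\it Shilov boundary}. It carries an invariant field of closed convex cones, and the vector field $W_0$ lies everywhere in their interiors. Moreover, $\langle W_0,Y\rangle\geq0$ for each $Y\in\fk$ whose value at the base point lies in the cone.
\end{itemize}
One may replace $W_0$ and the cones by their negatives. The algebras of tube type and the dimensions of their Shilov boundaries are
$$\begin{array}{ccccc}
\mathfrak{sp}(2n,\R)&\mathfrak{su}(n,n)&\mathfrak{so}^*(4n),\ n\geq2&\mathfrak{so}(2,n),\ n\geq3&\mathfrak{e}_{7(-25)}\\
n(n+1)/2&n^2&n(2n-1)&n&27.
\end{array}$$
The dimension is less than four only for $\mathfrak{sl}(2,\R)$, where the boundary is a circle, and for $\mathfrak{sp}(4,\R)$, where it is $(S^1\times S^2)/\pm1$ and has fundamental group $\Z$.

We return to a semisimple group $G$. Let $\fX$ be the space of continuous homomorphisms $\chi:K\to\R$ with $\chi(M_0)=0$. Call a simple ideal of $\fg$ {\it active} if $d\chi$ is nonzero on its intersection with $\fk$ for some $\chi\in\fX$. We can write $d\chi=\langle W,\cdot\rangle$ with $W$ central in $\fk$ and orthogonal to $\fm$. Hence the active ideals $\fg^i$ are of tube type, and $W=\sum c_iW_0^i$.

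\begin{definition}\label{defd}
For semisimple $G$, the number $d(G)$ is the sum of the dimensions of the Shilov boundaries of the active ideals. For a connected Lie group $G$ with solvable radical $R$ we put $d(G)=d(G/R)$.
\end{definition}

If $G/R$ has finite center, then $d(G)=0$. If $G/R$ is simply connected, or simple with infinite center, then all its ideals of tube type are active. Dividing a semisimple group by a central subgroup does not increase $d$, since homomorphisms can be pulled back.

From now on $\fv^\pm$ denotes the sum of the spaces in (T1) over the active ideals. Likewise $\fl$ denotes the sum of their middle spaces and of all the inactive ideals. Let $Q\supset P$ be the parabolic subgroup with Lie algebra $\fq=\fl\oplus\fv^+$, and put
$$\E=G/Q_0=K/(K\cap Q_0),\qquad o=Q_0,\qquad\pi(g)=g\cdot o.$$
The manifold $\E$ covers the compact manifold $G/Q$ and has dimension $d(G)$.

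\begin{lemma}\label{theta}
With the previous notations:
\begin{itemize}
\item[(i)] For $\chi\in\fX$, the formula $\theta(k\cdot o)=\chi(k)$ defines a smooth function on $\E$.
\item[(ii)] The space $(K\cap Q_0)/M_0$ is compact. In particular, the group $\Gamma=(M\cap Q_0)/M_0$ is finite.
\item[(iii)] If $d(G)\geq1$, there is $\chi\in\fX$ with $\chi(K\cap Q)=\Z$ and all $c_i\neq0$.
\item[(iv)] For $\chi\in\fX$ and compact $D\subset\E$, the difference $\theta(hx)-\theta(h\cdot o)$ is bounded for $h\in G$ and $x\in D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The group $K\cap Q_0$ is connected, since $Q_0=(K\cap Q_0)AN^+$. Its Lie algebra $\fk\cap\fl$ is orthogonal to $W\in\fv^-\oplus\fv^+$.

(ii) The projection of $M_0$ to $\R^r$ is a subspace, so the common kernel of $\fX$ is $K'M_0$. By (i), $(K\cap Q_0)/M_0$ is a closed subset of the compact space $K'M_0/M_0$.

(iii) The group $K/K'M_0$ is the vector space dual to $\fX$, and the map $\E\to K/K'M_0$ is proper. Hence the image of $K\cap Q$ in it is discrete. This image is also cocompact, so it is a lattice. Take a primitive vector of the dual lattice outside the hyperplanes $c_i=0$.

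(iv) Choose the signs in (T2) so that all $c_i\geq0$, and lift the product cone field to $\E$. Write $x\leq y$ if a curve tangent to the cones leads from $x$ to $y$. This relation is $G$-invariant and implies $\theta(x)\leq\theta(y)$. The points $x\in D$ are joined to $o$ by curves $c:[0,1]\to\E$ of uniformly bounded speed for a $K$-invariant metric. Let $W'=\sum W^i_0$. For one large integer $n$, all the curves $\rme^{ntW'}c(t)$ and $\rme^{ntW'}c(1-t)$ are tangent to the cones. The element $w=\rme^{nW'}$ is central, and we obtain $w^{-1}\cdot o\leq x\leq w\cdot o$. Applying $h$ gives $|\theta(hx)-\theta(h\cdot o)|\leq\chi(w)$.
\end{proof}

Part (iv) is a form of the well-known quasimorphism property of the Maslov index, compare \cite{BH}.

\subsection{Invariance properties of the reachable sets}

The next lemma is a discrete-time version of the solvable case of \cite{DS16,DS26}. We need it for automorphisms other than $\varphi_t$, so we include a proof.

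\begin{lemma}\label{solv}
Let $B$ be a connected solvable Lie group, $U$ a neighborhood of $e$ in $B$, and $\psi$ an automorphism of $B$ whose differential has no eigenvalue of modulus less than $1$. Then the sets $U_n=U\psi(U)\cdots\psi^{n-1}(U)$ cover $B$.
\end{lemma}

\begin{proof}
Let $U_\infty=\bigcup U_n$. By induction on the dimension, it contains the commutator subgroup $B'$. Since $U_n\psi^n(U_k)=U_{n+k}$, it contains $U_nB'$. Take a ball $V$ centered at $0$ with $\exp V\subset U$. Then $U_\infty$ contains $\exp(V_n)B'$, where $V_n=V+\cdots+d\psi^{n-1}V$. If the convex set $\bigcup V_n$ were not the whole Lie algebra, some functional $\lambda\neq0$ would satisfy $\sum_k\|\lambda\circ d\psi^k\|<\infty$. The assumption on the eigenvalues excludes this. As every element of $B$ is an exponential modulo $B'$, the lemma follows.
\end{proof}

\begin{proposition}\label{radical}
Let $G$ be a connected Lie group with radical $R$.
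\begin{itemize}
\item[(i)] Let $B$ be a connected solvable $\varphi$-invariant Lie subgroup such that the eigenvalues of $\DC$ on its Lie algebra have nonnegative real parts. Then $\AC(g)B=\AC(g)$ for every inner point $g$.
\item[(ii)] The map $\CC(g)\mapsto\CC(gR)$ embeds $\fC(\Sigma_G)$ in the poset $\fC(\Sigma_{G/R})$ of the induced system.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Choose a neighborhood $U$ of $e$ with $gU\subset\AC_\tau(g)$, and let $\psi=\varphi_\tau$. By (\ref{sol}) we have $gU_n\subset\AC_{n\tau}(g)$, so $gB\subset\AC(g)$. For $b\in B$ it follows that $\phi(t,g,u)b=\phi(t,g\varphi_{-t}(b),u)\in\AC(g)$.

(ii) Trajectories project onto trajectories, and inner points project to inner points. So it suffices to show, for inner $g$ and $g'$, that $\AC(g)\cap g'R\neq\emptyset$ implies $g'\in\AC(g)$. By \cite{DS16}, Proposition 2.9, we have $R=R^-R^{+,0}$. Here the factors are the connected subgroups belonging to the eigenvalues of $\DC$ with negative and with nonnegative real part. By (i), $\AC(g)$ meets $g'R^-$. By (i) in reversed time, $g'R^-\subset\AC^*(g')$.
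\end{proof}

Let $G$ now be semisimple. The drift is then an element $X\in\fg$, and we write $X=E+H+N$ for its commuting elliptic, hyperbolic and nilpotent parts. We choose the Iwasawa decomposition so that $H\in\cl\fa^+$ and $N\in\fn^+$. In the centralizer of $H+N$ in $\Ad(G)$, choose a maximal compact torus containing $\rme^{\R\ad E}$. Let $T$ be the identity component of its preimage in $G$.

\begin{proposition}\label{parabolic}
Let $G$ be semisimple and let $g$ be an inner point. Then $\AC(g)T=\AC(g)P_0=\AC(g)$. If $T$ is compact, then moreover
$$\AC(g)=\SC gP_0\qquad\mbox{and}\qquad\rme^{s(H+N)}\in\inner\SC^g\;\mbox{ for some }s>0.$$
\end{proposition}

\begin{proof}
The connected abelian group $\hat T=T\rme^{\R(H+N)}$ contains $\rme^{\R X}$, so $\varphi$ fixes it pointwise. Proposition \ref{radical}(i) and (\ref{inv}) give $\AC(g)=g\SC^g\hat T$.

We know that $\rme^{\tau E}\rme^{\tau(H+N)}\in\inner\SC^g$. Replace $\rme^{\tau E}$ by a nearby $k\in T$ such that $\Ad(k)$ has finite order, and take a power. This gives $b=z\rme^{s(H+N)}\in\hat T\cap\inner\SC^g$ with $z\in Z(G)$ and $s>0$. Choose $U$ with $Ub\subset\SC^g$ and let $\psi=C_b$. Then $U_nb^n=(Ub)^n\subset\SC^g$.

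For $Y\in\fm$ let $B=\rme^{\R Y}AN^+$. This solvable group is $\psi$-invariant, and the eigenvalues of $d\psi$ on its Lie algebra are at least $1$. The same holds for $lBl^{-1}$ with $l\in\hat T$. By Lemma \ref{solv}, $lBl^{-1}\subset\SC^g\hat T$. Hence $\hat TB\subset\SC^g\hat T$, and so $\AC(g)B\subset\AC(g)$. These groups $B$ generate $P_0$.

Finally, consider the $k\in T$ such that $k\rme^{s(H+N)}\in\inner\SC^g$ for some $s>0$. They form a nonempty open subsemigroup of $T$. If $T$ is compact, this is all of $T$. Then $\hat T\subset\SC^gP_0$, and both remaining assertions follow.
\end{proof}

We call a system on a semisimple group {\it reduced} if $T$ and $M_0$ are compact.

\begin{corollary}\label{reduce}
Every connected Lie group $G$ has a finite list of semisimple quotients $G'$, each with $d(G')\leq d(G)$, such that every poset $\fC(\Sigma_G)$ embeds in the poset of a reduced system on one of them.
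\end{corollary}

\begin{proof}
By Proposition \ref{radical} we may assume that $G$ is semisimple. Let $J=(Z(G)\cap T)(Z(G)\cap M_0)$. The induced system on $G/J$ is reduced. Since $\AC(g)J=\AC(g)$ for all inner $g$, the map $\CC(g)\mapsto\CC(gJ)$ is an embedding.

Maximal compact tori are conjugate, so $J$ depends only on the conjugacy class of the centralizer of $H+N$. There are finitely many such classes. Indeed, the elements $H\in\cl\fa^+$ have finitely many centralizers, and each of these has finitely many nilpotent orbits.
\end{proof}

\section{The order of the control sets}

We first compare $\fC(\Sigma_G)$ with the action of $\SC$ on $\E$. The finite group $\Gamma$ acts by right translations on the right $P_0$-invariant subsets of $G$, and it preserves inclusions. The next lemma says that this action is all that is lost on passing to $\E$. Its proof combines the density argument of \cite{ADJZ} with the perturbation of a nilpotent element into an elliptic one, as in \cite{SM93}, Lemma 4.1.

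\begin{lemma}\label{fund}
Consider a reduced system and inner points $g,g'$ with $\pi(g')\in\SC\pi(g)$. Then $\AC(g')\gamma\subset\AC(g)$ for some $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Write $Q_0=L\ltimes\exp\fv^+$, where $L$ is connected with Lie algebra $\fl$. Let $\TC$ be the projection to $L$ of $Q_0\cap\inner\SC^{g'}$. This is an open semigroup. By Proposition \ref{parabolic} it contains $\rme^{s(H+N_1)}$, where $N_1$ is the component of $N$ in $\fl$.

We claim that $\TC$ contains $a=\rme^{s'H}$ for some $s'>0$. We may assume $N_1\neq0$. By the Jacobson--Morozov theorem, the centralizer of $H$ in $\fl$ contains an $\mathfrak{sl}(2)$-triple with nilpotent members $N_1$ and $N_2$. For $\varepsilon>0$ let $N_\varepsilon=N_1-\varepsilon^2N_2$. Then $\ad N_\varepsilon$ is semisimple with eigenvalues in $i\varepsilon\Z$. Choose $\varepsilon$ so small that $\rme^{sH}\rme^{sN_\varepsilon}\in\TC$, and so that $\rme^{is\varepsilon}$ is a root of unity. A power of $\rme^{sN_\varepsilon}$ then lies in $Z(G)\cap Q_0$. This group is finite, by Lemma \ref{theta}(ii) and the compactness of $M_0$. The claim follows.

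Now $Ua^{-1}\subset\TC^{-1}$ for a neighborhood $U$ of $e$ in $L$. Apply Lemma \ref{solv} to $B=\exp(\fl\cap\fn^-)$ and $\psi=C_{a^{-1}}$. We obtain $B\subset\TC^{-1}A$. Thus for every $b\in B$ there is $h\in\SC^{g'}$ with $hb\in AN^+$.

The set $g'^{-1}\AC(g)=g'^{-1}\SC gP_0$ is open and invariant under left multiplication by $\SC^{g'}$. By hypothesis it meets $Q_0$. By the Bruhat decomposition of $Q/P$, the set $B(P\cap Q_0)$ is dense in $Q_0$. So $g'^{-1}\AC(g)$ meets $B(P\cap Q_0)$, and therefore it meets $P\cap Q_0$. This means that $g'l\in\AC(g)$ for some $l\in M\cap Q_0$. Then $\AC(g')l=\SC g'lP_0\subset\AC(g)$.
\end{proof}

\begin{theorem}\label{rigid}
Let $G$ be a connected Lie group with $d(G)=0$. Then $\fC(\Sigma_G)$ is finite and its elements are pairwise incomparable, for every linear system $\Sigma_G$ with bounded inputs satisfying the rank condition.
\end{theorem}

\begin{proof}
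By Corollary \ref{reduce} we may assume that the system is reduced. Let $g,g'$ be inner. As $\E$ is a point, Lemma \ref{fund} applies in both directions. It gives $\gamma,\gamma'\in\Gamma$ with
$$\AC(g)\gamma'\gamma\subset\AC(g')\gamma\subset\AC(g).$$
A bijection of finite order cannot map a set onto a proper subset of itself, so both inclusions are equalities. Hence the reachable sets of all inner points lie in one $\Gamma$-orbit. For the same reason none of them properly contains another. We conclude by Lemma \ref{innerpts}.
\end{proof}

\begin{corollary}\label{central}
If $G$ is semisimple and $\CC\prec\CC'$ in $\fC(\Sigma_G)$, then $\CC'\preceq\CC z$ for some $z\in Z(G)$ of infinite order.
\end{corollary}

\begin{proof}
Let $\CC=\CC(g)$ and $\CC'=\CC(g')$. Theorem \ref{rigid}, applied to $G/Z(G)$, gives $gz\in\AC(g')$ for some central $z$. By (\ref{sol}), right translation by $z$ is an automorphism of $\fC(\Sigma_G)$. Hence $\CC\prec\CC z\prec\CC z^2\prec\cdots$.
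\end{proof}

So on a semisimple group a nontrivial order always repeats along an infinite chain, and it is the intervals that one can hope to prescribe. The following elementary lemma is where the condition $d(G)\geq4$ enters.

\begin{lemma}\label{crossbar}
Let $\PC$ be a countable poset. Suppose that $n\geq3$, or that $n\geq0$ and $\PC$ is linear. Then there are nonempty connected open sets $U_p\subset(0,1)^n$, $p\in\PC$, such that $U_p\cap U_q\neq\emptyset$ if and only if $p$ and $q$ are comparable.
\end{lemma}

\begin{proof}
In the linear case take the whole cube for every $p$. Otherwise it suffices to treat $n=3$. Choose pairwise disjoint open intervals $I_p\subset(0,1)$. Let $U_p$ be the union of the row $I_p\times(0,1)\times(0,\frac13)$, the column $(0,1)\times I_p\times(\frac23,1)$, and the pillars $I_p\times I_q\times(0,1)$ with $q\geq p$. The pillar of $(p,q)$ meets the row of $p$, the column of $q$, and no other piece. The rows and columns are pairwise disjoint.
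\end{proof}

We come to the main result.

\begin{theorem}\label{universal}
Let $G$ be a connected Lie group and $\PC$ a countable poset. Suppose that $d(G)\geq4$, or that $d(G)\geq1$ and $\PC$ is linear. Then $\PC$ is isomorphic to an interval of $\fC(\Sigma_G)$ for some linear system $\Sigma_G$. This system has $\dim G$ inputs, a compact convex control range, a nilpotent derivation and an open reachable set $\AC(e)$.
\end{theorem}

\begin{proof}
We adjoin to $\PC$ a new least and a new greatest element, and keep the name $\PC$. Until the last step, $G$ is semisimple.

\medskip

{\bf Step 1:} A family of nilpotent vector fields.

Take $\chi$ as in Lemma \ref{theta}(iii), with its function $\theta$, and write $d\chi=\langle W,\cdot\rangle$. By (T1), $W=X+\zeta X$ with $X\in\fv^+$. An element of $K\cap Q$ fixes $W$ and preserves the grading, so it fixes $X$. Conversely, an element of $K$ fixing $X$ fixes $[X,\zeta X]$. As all $c_i\neq0$, it fixes the element $H_0$ of each active ideal, so it lies in $Q$. For $x=k\cdot o\in\E$ we may therefore put
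$$X_x=\Ad(k)X,$$
and $x\mapsto X_x$ induces a smooth embedding of $G/Q$ in $\fg$. Regarding elements of $\fg$ as vector fields on $\E$, we have
$$d\theta(Y(x))=-2\beta(Y,X_x),\qquad Y\in\fg.$$
Indeed, by $K$-equivariance we may take $x=o$. Then both sides vanish for $Y\in\fq$, and both equal $\langle W,Y\rangle$ for $Y\in\fk$.

Each $X_x$ is nilpotent and has component $W/2$ in $\fk$. So $\beta(X_x,X_x)=0$ and $X_c-X_x\in\fs$, which gives
\begin{equation}\label{square}
d\theta(X_c(x))=|X_c-X_x|^2\qquad\mbox{for all }c,x\in\E.
\end{equation}

Lift a $K$-invariant Riemannian metric $\|\cdot\|$ from $G/Q$ to $\E$. Since $X\in\fq$ and $[X,\fg]\subset\fq$, the field $X$ vanishes to second order at $o$. By compactness of $G/Q$ and $K$-equivariance, there is $\kappa_0>0$ such that for all $c,x$ and $Y$,
\begin{equation}\label{bounds}
\|X_c(x)\|\leq\kappa_0|X_c-X_x|^2,\qquad\|Y(x)\|+|d\theta(Y(x))|\leq\kappa_0|Y|.
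\end{equation}
Consider the closed convex cones
$$\KC_x=\{v\in T_x\E;\;\|v\|\leq\kappa\,d\theta(v)\}.$$
Since $d\theta(W)=|W|^2$, we can fix $\kappa\geq2\kappa_0+1$ so that $W(x)\in\KC_x$ for all $x$. From (\ref{square}) and (\ref{bounds}) we get
\begin{equation}\label{robust}
2\kappa_0|Y|\leq|X_c-X_x|^2\;\implies\;(X_c+Y)(x)\in\KC_x.
\end{equation}

{\bf Step 2:} The system attached to an open set.

The deck group $\Delta=Q/Q_0$ of $\E\to G/Q$ acts by isometries and commutes with $G$. Let $O\subset\E$ be a proper open $\Delta$-invariant set containing $o$. Define the compact convex set
$$\Lambda=\{Y\in\fg;\;|Y|\leq2|W|\mbox{ and }Y(x)\in\KC_x\mbox{ for all }x\notin O\}.$$
It contains $W$. If $c\in O$, then $|X_c-X_x|$ is bounded away from zero for $x\notin O$. Since also $|X_c|<|W|$, (\ref{robust}) gives $X_c\in\inner\Lambda$. In particular $X\in\inner\Lambda$.

Let $\Sigma_G$ have drift $X$, let the $Y^j$ be a basis of $\fg$, and let the control range be $\Lambda-X$. The sets $\SC x$ are then the reachable sets of the system
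\begin{equation}\label{onE}
\dot x=Y_t(x),\qquad Y_t\in\Lambda,
\end{equation}
on $\E$. For $Y\in\fq$, the subalgebra $\R Y+\fv^+$ is solvable and contains $X$. By Proposition \ref{radical}(i) and (\ref{inv}), $\AC(g)=\SC gQ_0$ for every inner $g$. Hence, for inner points,
\begin{equation}\label{same}
\CC(g)\preceq\CC(g')\iff\pi(g')\in\SC\pi(g).
\end{equation}

Let $k\in K$ with $\pi(k)\in O$. Then $\Ad(k)X\in\inner\Lambda$. Since $\exp(t\Lambda)\subset\SC_t$, we have $k\rme^{tX}k^{-1}\in\inner\SC_t$ for small $t>0$, so $k$ is inner. In particular $\AC(e)$ is open. It also follows that (\ref{onE}) can be steered between any two points near a given point of $O$, and hence between any two points of a component of $O$. By (\ref{same}), each component of $O$ determines an element of $\fC(\Sigma_G)$.

There are no other elements. Indeed, if $g$ is inner, then (\ref{onE}) has a nonconstant closed trajectory through $\pi(g)$. If it avoided $O$, we would have $\int\|\dot x\|\leq\kappa\int d\theta(\dot x)=0$. So it meets $O$, and (\ref{same}) applies.

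\medskip

{\bf Step 3:} The choice of $O$.

The level set $\Y=\theta^{-1}(0)=(\ker\chi)\cdot o$ is a connected manifold of dimension $d(G)-1$. The flow of $W$ identifies $\E$ with $\R\times\Y$ in such a way that $\theta(t,y)=t$ and $W=|W|^2\partial_t$. The elements of $\Delta$ shift $t$ by integers, and every integer occurs. Those preserving $t$ form a subgroup $\Delta'$, which acts on the factor $\Y$.

Choose a coordinate cube in $\Y$ whose closure is compact and projects injectively to $G/Q$. Place the sets $U_p$ of Lemma \ref{crossbar} in it. Take smooth functions $b_p\geq0$ on $\Y$ with $\{b_p>0\}=U_p$, and regard them as functions on $\E$. Since the flow of $W$ is isometric, we can scale them so that
$$\sum_p\sup b_p<\frac14,\qquad\sum_p\sup\|db_p\|<\frac1\kappa.$$
Let $\PC'$ be the disjoint union of mutually incomparable copies of $\PC$ indexed by $\Delta'$. Define $U_p$ and $b_p$ for $p\in\PC'$ by translation. The translated cubes are disjoint and locally finite. So for every $I\subset\PC'$ the function $h_I=\sum_{p\in I}b_p$ is $C^1$, with $0\leq h_I<\frac14$ and $\|dh_I\|<1/\kappa$. Put
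$$O_*=\{|t|<\tfrac14\},\qquad O_q=\bigl\{(t,y);\;h_{\{p<q\}}(y)<t-\tfrac12<h_{\{p\leq q\}}(y)\bigr\},\quad q\in\PC'.$$
The set $O_q$ is the region between two graphs over $U_q$, so it is open and connected. Let $O$ be the union of the $\Delta$-translates of these sets. Its part in $\{\frac14\leq t\leq\frac34\}$ is $\bigcup O_q$.

\medskip

{\bf Step 4:} The order.

If $p<q$, choose $y\in U_p\cap U_q$. The line $\R\times\{y\}$ is a trajectory of $W\in\Lambda$. It passes successively through $O_*$, $O_p$, $O_q$ and the translate $O_*'=\{|t-1|<\frac14\}$ of $O_*$.

To exclude other transitions, let $I\subset\PC'$ be closed downwards and let $f_I=t-\frac12-h_I$. If $q\in I$, then clearly $f_I<0$ on $O_q$. Let $q\notin I$ and $y\in U_q$. Every $p\in I$ with $b_p(y)>0$ is comparable with $q$, and hence $p<q$. So $f_I>0$ on $O_q$. Consequently the $C^1$ hypersurface $\{f_I=0\}$ does not meet $O$. At each of its points, and for each $Y\in\Lambda$,
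$$df_I(Y(x))\geq d\theta(Y(x))-\|Y(x)\|/\kappa\geq0.$$
By Nagumo's theorem the closed set $\{f_I\geq0\}$ is positively invariant for constant controls. By approximation with piecewise constant controls, it is positively invariant for (\ref{onE}).

If $p\not\leq q$, the choice $I=\{p';\;p'\leq q\}$ shows that $O_q$ cannot be reached from $O_p$. The choices $I=\emptyset$ and $I=\PC'$ show that $O_*$ cannot be reached from any $O_p$, nor any $O_p$ from $O'_*$. Translating by $\Delta$ and using Step 2, we find that $\fC(\Sigma_G)$ is the ordinal sum
\begin{equation}\label{sum}
\cdots\;<\;*\;<\;\PC'\;<\;*\;<\;\PC'\;<\;*\;<\;\cdots
\end{equation}
where each $*$ is a single element. The interval between the two adjoined elements of one copy of $\PC$ is the poset we started with.

\medskip

{\bf Step 5:} Arbitrary groups.

Carry out the construction on $G/R$, and identify its Lie algebra with a Levi subalgebra of $\fg$. Then $\ad X$ is nilpotent on $\fg$. Let $\hat\Lambda$ be the sum of $\Lambda$ and a closed ball centered at $0$ in the Lie algebra of $R$. Take on $G$ the drift $X$ and the control range $\hat\Lambda-X$. By Proposition \ref{radical}, $\fC(\Sigma_G)$ embeds in (\ref{sum}). Each element of (\ref{sum}) contains a point $k$ with $\Ad(k)X\in\inner\Lambda$. A lift $\hat k$ of $k$ to the Levi subgroup satisfies $\Ad(\hat k)X\in\inner\hat\Lambda$, so it is inner as in Step 2. Hence the embedding is onto, and $e$ is inner.
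\end{proof}

\begin{remark}
The drift does not depend on $\PC$. There is a countable poset in which all countable posets embed, so for $d(G)\geq4$ a single system exhibits all of them as subposets.
\end{remark}

It remains to show that the bound $4$ is sharp, whatever the drift and the inputs. We use two published results. Let $\mathsf K_n$ be the complete graph on $n$ vertices.
\begin{itemize}
\item[(CGS)] Every piecewise linear embedding of $\mathsf K_6$ in $\R^3$ has two disjoint triangles with odd linking number \cite{CG,Sachs}.
\item[(NR)] For every finite poset $\IC$ there is a finite poset $\RC$ with the following property. Whenever the incomparable pairs of $\RC$ are colored with two colors, there is an embedded copy of $\IC$ whose incomparable pairs all have the same color. This is the case of the two-element antichain in the Ramsey theorem for finite posets with a linear extension \cite{NR,PTW}.
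\end{itemize}

\begin{lemma}\label{link}
There is an integer $n_0$ with the following property. Consider a reduced system on a group $G$ with $d(G)\leq3$, and suppose that $\fC(\Sigma_G)$ has two distinct comparable elements. If $n\geq n_0$, there are no points $x_i,x_{jk}\in\E$, indexed by the vertices and edges of $\mathsf K_n$, such that
$$x_{jk}\in\SC x_i\iff i\in\{j,k\}.$$
\end{lemma}

\begin{proof}
By Corollary \ref{central} and Proposition \ref{parabolic}, there are $x\in\E$, $s\in\SC$ and $z\in Z(G)$ of infinite order with $sx=zx$. The center is discrete, so $z\notin K'$. As $M_0$ is compact, there is $\chi\in\fX$ with $\chi(z)>0$. Then $\theta(s^jx)=\theta(x)+j\chi(z)$, and Lemma \ref{theta}(iv) gives
\begin{equation}\label{escape}
\theta\circ s^j\to+\infty\quad\mbox{uniformly on compact subsets of }\E.
\end{equation}
In particular $\E$ is not compact. It covers a torus of dimension at most three or $(S^1\times S^2)/\pm1$. So it is $\R\times S^2$, or $\R^a\times(S^1)^b$ with $a\geq1$ and $a+b\leq3$. In every case $H_1(\E;\Z/2)$ has at most four elements and $\E$ can be embedded in $\R^3$. We fix such an embedding.

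Suppose that the points exist. Let $\alpha_{ij}$ be a path from $x_i$ to $x_j$ made of two trajectories of the invariant system on $\E$, one from $x_i$ to $x_{ij}$ and one from $x_j$ to $x_{ij}$. Then
\begin{equation}\label{disjoint}
\SC\alpha_{ij}\cap\alpha_{kl}=\emptyset\qquad\mbox{whenever }\{i,j\}\cap\{k,l\}=\emptyset,
\end{equation}
since otherwise $x_{kl}$ could be reached from $x_i$ or from $x_j$.

Join each $x_i$ to $o$ by a fixed path. Color the edge $ij$ by the class in $H_1(\E;\Z/2)$ of the resulting loop through $\alpha_{ij}$. By Ramsey's theorem there is $n_0$ such that, for $n\geq n_0$, some $\mathsf K_{21}$ is monochromatic. It contains a copy of $\mathsf K_6$ with each edge subdivided once. This defines a continuous map $f:\mathsf K_6\to\E$. The image of each triangle consists of six edges of one color, so it is a boundary modulo $2$ in $\E$.

Let $\sigma,\sigma'$ be the images of two disjoint triangles. They are disjoint by (\ref{disjoint}). The cycle $\sigma'$ bounds a chain modulo $2$ in a compact subset of $\E$. By (\ref{escape}), $s^j\sigma$ misses this chain for large $j$. So $s^j\sigma$ and $\sigma'$ have even linking number in $\R^3$. A path in $\SC$ from $e$ to $s^j$ moves $\sigma$ to $s^j\sigma$, and by (\ref{disjoint}) the moving cycle never meets $\sigma'$. Hence $\sigma$ and $\sigma'$ have even linking number.

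A piecewise linear embedding of $\mathsf K_6$ in $\R^3$ close enough to $f$ has the same linking numbers as $f$. This contradicts (CGS).
\end{proof}

\begin{theorem}\label{obstruction}
Let $G$ be a connected Lie group with $d(G)\leq3$. Then there is a finite poset that does not embed in $\fC(\Sigma_G)$ for any linear system $\Sigma_G$ with bounded inputs satisfying the rank condition.
\end{theorem}

\begin{proof}
Choose $n\geq n_0$ larger than $|\Gamma|$ for each of the finitely many quotients in Corollary \ref{reduce}. Let $\IC$ be the poset of the vertices and edges of $\mathsf K_n$, ordered by inclusion, and let $\RC$ be given by (NR).

Suppose that $\RC$ embeds in $\fC(\Sigma_G)$. After passing to one of the quotients, the system is reduced. Choose an inner point $g_p$ in the control set corresponding to $p\in\RC$, and let $x_p=\pi(g_p)$. If $p\leq q$, then $x_q\in\SC x_p$ by Proposition \ref{parabolic}. Color an incomparable pair $\{p,q\}$ red if $x_q\in\SC x_p$ or $x_p\in\SC x_q$, and blue otherwise. By (NR) there is a monochromatic copy of $\IC$. By Lemma \ref{link} it is not blue.

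It is therefore red. Every tournament has a Hamiltonian path, so the $n$ minimal elements of the copy can be numbered so that $x_{i+1}\in\SC x_i$. Repeated use of Lemma \ref{fund} gives $\gamma_1,\ldots,\gamma_n\in\Gamma$ with
$$\AC(g_1)\gamma_1\supset\AC(g_2)\gamma_2\supset\cdots\supset\AC(g_n)\gamma_n.$$
Since $n>|\Gamma|$, we have $\gamma_i=\gamma_j$ for some $i<j$. Then $\CC(g_i)\preceq\CC(g_j)$, although distinct minimal elements are incomparable.
\end{proof}

\begin{remark}
By Theorems \ref{universal} and \ref{obstruction}, the following are equivalent for a connected Lie group $G$: every finite poset embeds in some $\fC(\Sigma_G)$; every countable poset is an interval of some $\fC(\Sigma_G)$; $d(G)\geq4$. We have not determined exactly which posets occur when $1\leq d(G)\leq3$, nor how few inputs suffice when $d(G)\geq4$.
\end{remark}

\section{Example}

Transitions between control sets already occur with one input and a hyperbolic drift. Let $G$ be the universal cover of $\mathrm{Sl}(2,\R)$, so that $d(G)=1$. It acts on $\E=\R$, and $\fg$ consists of the vector fields $(a+b\cos x+c\sin x)\partial_x$. Let $k\in G$ be the translation by half a period, so that $k^2$ generates $Z(G)$. We take the drift, control vector and control range
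$$X=(1+2\cos x)\partial_x,\qquad Y=\cos x\,\partial_x,\qquad\Omega=[-5,1].$$
The element $X$ is hyperbolic and $T$ is trivial. The group $P_0$ is the stabilizer of the attracting zero $o=\arccos(-\frac12)$ of $X$.

Up to signs, $Y$, $[X,Y]$ and $[X,[X,Y]]$ have the coefficients $\cos x$, $\sin x$ and $2+\cos x$. So the ad-rank condition holds, which implies that $e$ is inner (see \cite{Jouan}). Moreover $\Ad(k)X=X-4Y$ and $\Ad(k)Y=-Y$. By (\ref{inv}), right translation by $k^{-1}$ turns $\Sigma_G$ into the linear system with drift $X-4Y$, control vector $Y$ and range $[-1,5]$. That system also satisfies the ad-rank condition. Hence $k$ is inner, and so are all its powers.

By Proposition \ref{parabolic}, the order is read off from the system
$$\dot x=1+v\cos x,\qquad|v|\leq3.$$
This system can always move to the right. It can move to the left exactly on the intervals where $|\cos x|>\frac13$, and each of them contains exactly one point $k^n\cdot o$. The zeros of $\cos x$ cannot be crossed leftwards, and every nonconstant closed trajectory meets one of the intervals. Therefore $\fC(\Sigma_G)$ is the chain
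$$\cdots\prec\CC(k^{-1})\prec\CC(e)\prec\CC(k)\prec\CC(k^2)\prec\cdots.$$

\begin{remark}
The centralizer of the hyperbolic part $H=X$ is $Z_H=\rme^{\R X}Z(G)$. The right translates of $\CC(e)$ by its elements are the sets $\CC(k^{2n})$, so $\CC(k)$ is contained in none of them. Thus the main theorem of \cite{ADJZ} fails without its assumption on the center.
\end{remark}

\end{document}
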